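# Complementary cooperation, voting rules, and the number of dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the complementary weighted multiple majority game (C-WMMG) of Cao and Yang, every player has a nonnegative vector. The strength of a coalition is the sum of its coordinatewise maxima, and a coalition wins if it is stronger than its complement. Two dimensions give a very tractable class of games. We ask how many dimensions the model needs in order to express general voting rules. Let $M_n=\binom{n}{\lfloor n/2\rfloor}$.

Every proper simple game with $n$ players is a C-WMMG, and the largest dimension needed is $(1-O(1/n))M_n$. The lower bound comes from an exact formula: if any two winning coalitions share at least three players, the least dimension equals the number of minimal winning coalitions. For the threshold variant of the model, which expresses every simple game, the largest dimension needed is $(1/2+o(1))M_n$.

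Exponential dimension is needed even without ties. For majority voting with an even number of players and a rule that resolves every tie, $O(2^n/n)$ dimensions always suffice, and almost all rules need $\Omega(2^n/(n\log n))$. If the ranking of the players in each dimension must be fixed before the rule is known, the answer is $\Theta(2^n/n)$.

## 1 Introduction

A model of cooperation is useful when its games are easy to analyze and when it describes many situations concisely. Cao and Yang [1] introduced a model in which a team has several roles, each filled by the member who plays it best. For two roles they proved that there are at most $n+1$ minimal winning coalitions, and that the four main power indices are locally monotone and computable in polynomial time.

They also proposed to allow more roles, to replace the comparison with the complement by a threshold, and to use the model for designing voting mechanisms. This paper measures how far these extensions can go. With enough roles, the model expresses every voting rule that never lets two disjoint coalitions win. The number of roles, however, may have to be as large as the full list of minimal winning coalitions.

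### 1.1 Fourteen votes versus fifteen votes

Consider a council of 27 members with one vote each. If a motion needs 14 votes, the rule can be written as a complementary game with 14 roles, and no fewer. If a motion needs 15 votes, the least number of roles is
$$\binom{27}{15}=17{,}383{,}860 .$$
As weighted majority games, the two rules differ by one unit of quota.

One might attribute this jump to ties. Under the second rule, neither side of a 14–13 split wins, so their strengths must be exactly equal. We shall see that exponential lower bounds persist in the threshold variant and in games without ties, although the proofs are different.

### 1.2 Model description and basic notations

Let $N=\{1,\dots,n\}$, and write $C^-=N\setminus C$ for a coalition $C\subseteq N$. A *simple game* $G$ is an upward closed family of *winning* coalitions that contains $N$ but not $\emptyset$. Its set of minimal winning coalitions (MWCs) is $\mathcal{MWC}(G)$.

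The game is *proper* if $C$ and $C^-$ never both win, and *constant-sum* if exactly one of them always wins. A coalition $B$ is *blocking* if $B^-$ loses.

A *profile* of dimension $d$ gives each player $j$ a nonnegative vector $(p_j^1,\dots,p_j^d)$. The strength of a coalition is
$$q(C)=\sum_{i=1}^d\max_{j\in C}p_j^i,\qquad q(\emptyset)=0 .$$
In the C-WMMG of the profile, $C$ wins iff $q(C)>q(C^-)$. In the threshold variant (TC-WMMG) with threshold $L$, it wins iff $q(C)\ge L$. Both models are from [1].

**Definition 1.** We write $\operatorname{cdim}(G)$ for the least dimension in which $G$ is a C-WMMG, and $\operatorname{tdim}(G)$ for the least dimension in which it is a TC-WMMG.

Throughout, $M_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, and a *$k$-set* is a coalition of size $k$.

### 1.3 Contribution and organization of this paper

We obtain the following results.

(i) *The largest value of* cdim *over proper games is* $(1-O(1/n))M_n$. If any two winning coalitions share at least three players, then $\operatorname{cdim}(G)=|\mathcal{MWC}(G)|$ (Theorem 2 and Corollary 1). By contrast, a weighted game decided by a strict majority of the total weight needs at most $\lceil n/2\rceil$ dimensions, and this is tight (Theorem 1).

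(ii) *The largest value of* tdim *over all simple games is* $(1/2+o(1))M_n$ (Theorem 3). Cao and Yang [1, Section 5(b)] regard TC-WMMG as a generalization of C-WMMG. This holds only if the dimension may grow: for each fixed $d\ge2$, some $d$-dimensional C-WMMGs have $\operatorname{tdim}=\Omega(n^d)$ (Example 1).

(iii) *Majority with a tie-breaking rule needs $2^n/n$ dimensions in the worst case, up to a factor $O(\log n)$.* Here $n$ is even and the games are constant-sum. The order $2^n/n$ is exact when one system of rankings must serve all rules (Theorem 4). An explicit constant-sum game, the election in three equal districts, also needs exponential dimension (Theorem 5).

Section 2 reviews related work. Section 3 describes all representations and gives general upper bounds. Sections 4, 5 and 6 treat (i), (ii) and (iii). Section 7 lists the remaining gaps. Two technical proofs are in the appendices.

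## 2 Literature Review

The closest work is [1], which defines both models and analyzes the two dimensional C-WMMG. It also observes that every weighted majority game is a TC-WMMG of dimension $n$. We know of no earlier study of the largest values of cdim and tdim.

The analogous question for additive cooperation is classical. There the dimension of a simple game is the least number of weighted games whose intersection it is. Taylor and Zwicker [16] obtained dimension $2^{n/2-1}$ with a particular tie-breaking rule. Olsen, Kurz and Molinero [14] raised the lower bound to $M_n/n$, and Olsen [13] used covering codes to give an upper bound of order $2^n/n$. For recent work on a concrete voting body, see Ley and Merkert [10]. That parameter behaves quite differently from ours: both rules of Subsection 1.1 have classical dimension one.

Several of our tools are borrowed.

- The decomposition of a maximum into layers is the one Littlechild and Owen [11] used for the airport game.
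- The spanning property of ballot sets is known from Frankl [7] and from Hegedűs and Rónyai [8].
- We use the covering designs of Erdős and Spencer [6] and the asymmetric covering codes of Cooper, Ellis and Kahng [3].
- Counting sign patterns [4], symmetrization [12] and random restrictions [9] are standard methods for threshold functions.

## 3 Structure of Representations and the Upper Bounds

The strength $q$ is a coverage function, and such functions can be described by nonnegative weights on sets (see, e.g., [2]). We first read the dimension from these weights.

**Definition 2.** A *weight system* assigns a number $w_T\ge0$ to each nonempty $T\subseteq N$. Its *support* is $\{T:w_T>0\}$, and its *width* is the largest size of an antichain in the support. We put
$$\Phi(C)=\sum_{T\subseteq C}w_T,\qquad f(C)=\Phi(C)-\Phi(C^-).$$

By Dilworth's theorem [5], the width is the least number of chains covering the support. By Sperner's theorem [15], an antichain of subsets of an $m$-element set has at most $M_m$ members.

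**Lemma 1.** *(a) $\operatorname{cdim}(G)$ is the least width of a weight system such that $C$ wins iff $f(C)>0$.*

*(b) $\operatorname{tdim}(G)$ is the least width of a weight system such that, for some $\theta$, a coalition $B$ is blocking iff $\Phi(B)>\theta$.*

*Proof.* Fix a coordinate $i$ with distinct positive values $a_1>\dots>a_r$, and put $a_{r+1}=0$. The sets $T_s=\{j:p_j^i\ge a_s\}$ form a chain, and
$$\max_{j\in C}p_j^i=\sum_{s:\,T_s\cap C\ne\emptyset}(a_s-a_{s+1}).$$
Conversely, any chain with positive weights arises in this way: let $p_j^i$ be the total weight of the members containing $j$.

Hence the strength functions of dimension at most $d$ are exactly the functions
$$q(C)=\sum_{T\cap C\neq\emptyset}w_T=\Phi(N)-\Phi(C^-)$$
with $w$ of width at most $d$. Now $q(C)-q(C^-)=f(C)$, which gives (a). Also, $q(B^-)<L$ iff $\Phi(B)>\Phi(N)-L$, which gives (b). ∎

In (b) we always have $\theta\ge0$, because $\emptyset$ is not blocking.

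**Lemma 2.** *(a) A simple game is a C-WMMG iff it is proper. In that case $\operatorname{cdim}(G)\le|\mathcal{MWC}(G)|\le M_n$.*

*(b) Every simple game satisfies $\operatorname{tdim}(G)\le M_{n-1}+1$.*

*Proof.* (a) Every C-WMMG is proper by definition. Given a proper game, put weight 1 on each MWC. Then $\Phi$ is positive exactly on the winning coalitions. If $C$ wins, then $C^-$ loses and $f(C)>0$. If $C$ loses, then $f(C)\le0$.

(b) Let $\mathcal F$ be the family of minimal blocking coalitions. If $\{1\}\in\mathcal F$, put weight 1 on each member of $\mathcal F$ and take $\theta=0$. Otherwise take $\theta=|\mathcal F|$ and put

- weight $\theta$ on $\{1\}$;
- weight $\theta+1$ on each $B\in\mathcal F$ with $1\notin B$;
- weight 1 on $B\setminus\{1\}$ for each $B\in\mathcal F$ with $1\in B$.

A coalition containing a member of $\mathcal F$ has $\Phi>\theta$. Any other coalition has $\Phi=\theta$ if it contains player 1, and $\Phi\le|\mathcal F|=\theta$ if it does not.

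In both constructions, every set in the support other than $\{1\}$ avoids player 1. So the width is at most $M_{n-1}+1$. ∎

The next two sections show that both bounds are asymptotically exact.

## 4 The Largest Dimension of C-WMMG

### 4.1 Simple majorities

In a *simple weighted majority game*, the players have nonnegative weights $a_j$, not all zero, and $C$ wins iff $\sum_{j\in C}a_j>\sum_{j\in C^-}a_j$.

**Theorem 1.** *Every simple weighted majority game satisfies $\operatorname{cdim}(G)\le\lceil n/2\rceil$. Equality holds when all weights are equal.*

*Proof.* Pair up the players. For a pair $j,l$ with $a_j\ge a_l$, create a coordinate in which $j$ has $a_j+a_l$, $l$ has $2a_l$, and everyone else has 0. Its contribution to $q(C)-q(C^-)$ is $a_j+a_l$ if both players are in $C$, and $a_j-a_l$ if only $j$ is. The other two cases give the negatives. An unpaired player $j$ receives a coordinate of her own with value $a_j$. Altogether,
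$$q(C)-q(C^-)=\sum_{j\in C}a_j-\sum_{j\in C^-}a_j .$$

Now suppose that the game with equal weights has a profile with $2d<n$. For $i=1,\dots,d$, take the two unassigned players with the largest $i$-th coordinates. Assign one to a coalition $X$ and the other to a coalition $Y$.

The set $R$ of remaining players is nonempty, and by construction $q(X\cup R)=q(X)$ and $q(Y\cup R)=q(Y)$. Both $X\cup R$ and $Y\cup R$ are strict majorities. This gives both $q(X)>q(Y)$ and $q(Y)>q(X)$, a contradiction. ∎

### 4.2 Supermajorities

**Theorem 2.** *Suppose that any two winning coalitions of $G$, distinct or not, have at least three common players. Then $\operatorname{cdim}(G)=|\mathcal{MWC}(G)|$.*

*Proof.* The game is proper, so Lemma 2(a) gives the upper bound. Take any weight system as in Lemma 1(a). We claim that every set in its support wins.

Suppose that $w_T>0$ and $T$ loses. Choose a maximal losing coalition $Y\supseteq T$ and players $a\in T$, $b\in Y^-$. The coalition $Z=Y^-\cup\{a\}$ meets the winning coalition $Y\cup\{b\}$ only in $\{a,b\}$, so $Z$ loses. Therefore
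$$f(Y)\le0\le-f(Z)=f(Y\setminus\{a\}).$$
On the other hand,
$$f(Y)-f(Y\setminus\{a\})=\big[\Phi(Y)-\Phi(Y\setminus\{a\})\big]+\big[\Phi(Z)-\Phi(Y^-)\big]\ge w_T>0 .$$
This contradiction proves the claim.

If $C$ is an MWC, then $\Phi(C)>0$, so $C$ contains a set of the support. That set wins, and hence equals $C$. Thus the support contains the antichain $\mathcal{MWC}(G)$. ∎

The number three cannot be replaced by two. Under simple majority with even $n\ge4$, any two winning coalitions share two players, but the dimension is only $n/2$.

**Corollary 1.** *If $(n+3)/2\le k\le n$, the rule "at least $k$ votes out of $n$" has $\operatorname{cdim}=\binom nk$. For $n\ge3$,*
$$(1-8/n)M_n\ \le\ \max_{G\text{ proper}}\operatorname{cdim}(G)\ \le\ M_n .$$

*Proof.* Two winning coalitions share at least $2k-n\ge3$ players, so Theorem 2 applies. Take $k=m+2$ with $m=\lfloor n/2\rfloor$. The ratio $\binom nk/M_n$ is $\frac{m}{m+2}$ for odd $n$ and $\frac{m(m-1)}{(m+1)(m+2)}$ for even $n$. Both are at least $1-8/n$. ∎

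## 5 The Largest Dimension of TC-WMMG

A threshold representation need not satisfy any equalities, so the preceding argument does not apply. We use an averaging argument instead.

### 5.1 An averaging lemma

**Lemma 3.** *Let $\mathcal F$ be an antichain of blocking coalitions of $G$. Suppose that numbers $\lambda_D\ge0$ are assigned to the non-blocking coalitions $D$ so that*
$$\big|\{B\in\mathcal F:T\subsetneq B\}\big|\ \le\ \sum_{D\supseteq T}\lambda_D\qquad\text{for every nonempty }T. \tag{1}$$
*Then $\operatorname{tdim}(G)\ge|\mathcal F|-\sum_D\lambda_D$.*

*Proof.* Take $w$ and $\theta$ as in Lemma 1(b), and let $\mathcal F_0=\{B\in\mathcal F:w_B=0\}$. If $\mathcal F_0\neq\emptyset$, then
$$|\mathcal F_0|\,\theta<\sum_{B\in\mathcal F_0}\sum_{T\subsetneq B}w_T\le\sum_Tw_T\sum_{D\supseteq T}\lambda_D=\sum_D\lambda_D\Phi(D)\le\theta\sum_D\lambda_D .$$
Since $\theta\ge0$, this forces $\theta>0$ and $|\mathcal F_0|<\sum_D\lambda_D$. In either case, the support contains the antichain $\mathcal F\setminus\mathcal F_0$, which has the required size. ∎

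A first application compares the two variants.

**Example 1.** There are a chair and $d\ge2$ disjoint committees of size $b\ge3$, so $n=db+1$. A coalition wins iff it contains the chair and one entire committee. This game is proper and has $d$ MWCs, so $\operatorname{cdim}\le d$.

Let $\mathcal F$ consist of the $b^d$ coalitions formed by one member of each committee. They are blocking. The union of any $d-1$ committees is non-blocking, and we give each of these $d$ unions the multiplier $2b^{d-1}/d$.

Let $T$ be a nonempty proper subset of a member of $\mathcal F$, and let $t=|T|$. It lies in $b^{d-t}$ members of $\mathcal F$ and in $d-t$ of the unions. Condition (1) follows from $d/(d-t)\le t+1\le2b^{t-1}$. Hence
$$\operatorname{tdim}\ge(b-2)\,b^{d-1}.$$
For fixed $d$ this is $\Omega(n^d)$. Even a two dimensional C-WMMG can need $(n-1)(n-5)/4$ dimensions in the threshold variant.

### 5.2 The extremal construction

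The idea is to make almost all sets of the middle size minimal blocking coalitions, while keeping a sparse family of larger sets non-blocking. These larger sets limit the weight that can be placed below the middle size.

**Theorem 3.** *Over all simple games with $n$ players,*
$$\Big(\tfrac12-O(n^{-1/12})\Big)M_n\ \le\ \max_G\operatorname{tdim}(G)\ \le\ M_{n-1}+1=\Big(\tfrac12+O(1/n)\Big)M_n .$$

*Proof.* The upper bound is Lemma 2(b). For the lower bound, let $n$ be large and put
$$k=\lfloor n/2\rfloor,\quad c=\lfloor n^{1/3}\rfloor,\quad h=k+c,\quad \tau=\lfloor n^{3/4}\rfloor,\quad g=\lfloor n^{5/6}\rfloor .$$

*The game.* The covering bound of [6] says that, for $s\le h\le n$, there is a family of at most $\big(1+\ln\binom hs\big)\binom ns/\binom hs$ sets of size $h$ such that every $s$-set lies in one of them. Take such a family $\mathcal Z$ for $s=k-1$. Since $\binom h{k-1}=\binom h{c+1}\le n^{c+1}$,
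$$|\mathcal Z|\binom h{c+1}\le\big(1+(c+1)\ln n\big)M_n . \tag{2}$$
Also partition $N$ into blocks $W_1,\dots,W_g$, each of size at least $\lfloor n^{1/6}\rfloor$.

Let $\mathcal F$ consist of the $k$-sets that meet every block and lie in no member of $\mathcal Z$. By (2), the number of $k$-sets lying in a member of $\mathcal Z$ is at most
$$|\mathcal Z|\binom hk=|\mathcal Z|\binom h{c+1}\frac{c+1}{k}=O(n^{-1/3}\ln n)\,M_n .$$
At most $g\,(2/3)^{\lfloor n^{1/6}\rfloor}M_n$ of the $k$-sets miss a block. Hence
$$|\mathcal F|\ge\big(1-O(n^{-1/3}\ln n)\big)M_n . \tag{3}$$

Let a coalition win iff it meets every member of $\mathcal F$. A coalition is then blocking iff it contains a member of $\mathcal F$. In particular, the sets $W_i^-$ and the members of $\mathcal Z$ are non-blocking.

*The multipliers.* Give each $W_i^-$ the multiplier $M_n/(2(g-\tau))$. Give each member of $\mathcal Z$ the multiplier
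$$\mu=n\binom h{c+1}e^{-\tau c/n}.$$
All other multipliers are zero. We verify (1) for a set $T$ of size $t\ge1$.

(a) If $t\le\tau$, then $T$ lies in at most $(k/n)M_n\le M_n/2$ of the $k$-sets. It lies in at least $g-\tau$ of the sets $W_i^-$. So (1) holds.

(b) If $\tau<t<k$, let $z$ be the number of members of $\mathcal Z$ containing $T$. Every $(k-1)$-set containing $T$ lies in one of these members, and each member contains $\binom{h-t}{c+1}$ such sets. Every $k$-set containing $T$ arises by adding one player to such a set. The number of these $k$-sets is therefore at most
$$nz\binom{h-t}{c+1}\le nz\binom h{c+1}\Big(1-\frac th\Big)^{c+1}\le z\mu .$$

(c) If $t\ge k$, the left side of (1) is zero.

*The total.* By (2), the multipliers sum to at most
$$\frac{g}{2(g-\tau)}M_n+n\,e^{-\tau c/n}\big(1+(c+1)\ln n\big)M_n=\Big(\tfrac12+O(n^{-1/12})\Big)M_n ,$$
because $\tau/g=\Theta(n^{-1/12})$ and $\tau c/n=\Theta(n^{1/12})$. Lemma 3 and (3) finish the proof. ∎

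## 6 Games without Ties

In Subsections 6.1–6.3, let $n=2k$. A *tie-breaking rule* is a family $\mathcal R$ containing exactly one member of each complementary pair of $k$-sets. There are $2^{M_n/2}$ rules. In the game $G_{\mathcal R}$, a coalition wins iff it has more than $k$ members or belongs to $\mathcal R$. This game is constant-sum and has at least $M_n/2$ MWCs.

**Definition 3.** A system of $d$ rankings (linear orders) of $N$ is *universal* if every $G_{\mathcal R}$ is the C-WMMG of a $d$-dimensional profile whose $i$-th coordinate is non-increasing along the $i$-th ranking, for each $i$.

By the proof of Lemma 1, such profiles correspond to the weight systems supported on initial segments of the rankings.

For $T\subseteq N$, let $x_T$ be the function on $k$-sets with $x_T(C)=1$ if $T\subseteq C$, and $x_T(C)=0$ otherwise.

### 6.1 The upper bound

We need a family of sets whose functions $x_T$ generate all functions on $k$-sets. It must do so with nonnegative coefficients, and it must be covered by few chains.

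**Definition 4.** A set $T$ of positive integers is a *ballot set* if $|T\cap\{1,\dots,s\}|\le s/2$ for all $s$.

Subsets of ballot sets are ballot sets. By the classical ballot count, $\{1,\dots,m\}$ has exactly $M_m$ ballot subsets. The next fact is known [7, 8], and Appendix A gives a short proof.

**Lemma 4.** *The functions $x_T$, with $T\subseteq N$ a ballot set, span all real functions on $k$-sets.*

We now remove the need for negative coefficients.

**Lemma 5.** *Let $\mathcal S$ be a family such that every nonempty ballot set $T\subseteq N$ has an element $a$ with $T\setminus\{a\}\in\mathcal S$. Put*
$$\mathcal T=\{S\cup\{b\}:S\in\mathcal S,\ b\in N\}.$$
*Then every function on $k$-sets is a real constant plus a nonnegative combination of the $x_T$ with $T\in\mathcal T$.*

*Proof.* Functions of the stated form make up a convex cone $P$. By Lemma 4, it suffices to show that $\pm x_T\in P$ for every ballot set $T$. We use induction on $|T|$. The function $x_\emptyset$ is constant.

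Write a nonempty ballot set as $T=S\cup\{a\}$ with $S\in\mathcal S$ and $a\notin S$. Then $x_T\in P$ by definition. Since $S$ is a smaller ballot set, $\pm x_S\in P$. On $k$-sets we have $\sum_{b\notin S}x_{S\cup\{b\}}=(k-|S|)x_S$, and so
$$-x_T=\sum_{b\notin T}x_{S\cup\{b\}}-(k-|S|)\,x_S\in P .\qquad∎$$

**Lemma 6.** *There is a universal system of $O(2^n/n)$ rankings.*

*Proof.* We may assume $n\ge4$. Split $N$ into consecutive intervals $N_1,N_2,N_3$ whose sizes $n_1,n_2,n_3$ differ by at most one.

By [3, Corollary 8], an $m$-element set has a family of $O(2^m/m)$ subsets such that every subset is a member, or arises from a member by deleting one element. Apply this to $N_3$ and complement the members within $N_3$. Then, for each nonempty member, add one of its subsets with one element fewer.

We obtain a family $\mathcal K$ of $O(2^{n_3}/n)$ subsets of $N_3$ such that every nonempty $A\subseteq N_3$ has an element $a$ with $A\setminus\{a\}\in\mathcal K$. In particular $\emptyset\in\mathcal K$. Define
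$$\mathcal S=\{S_1\cup S_2\cup S_3:\ S_1\subseteq N_1\text{ is a ballot set},\ S_2\subseteq N_2,\ S_3\in\mathcal K\}.$$
This family satisfies the hypothesis of Lemma 5. If a nonempty ballot set meets $N_3$, delete a suitable element of $N_3$. Otherwise delete any element.

The subsets of $N_2$ can be covered by $M_{n_2}$ chains. Fix $S_1$, $S_3$ and $b$, and let $S_2$ run through one of these chains. The sets $S_1\cup S_2\cup S_3\cup\{b\}$ again form a chain. So the family $\mathcal T$ of Lemma 5 is covered by at most
$$M_{n_1}\cdot M_{n_2}\cdot|\mathcal K|\cdot n=O\Big(\frac{2^{n_1}}{\sqrt n}\cdot\frac{2^{n_2}}{\sqrt n}\cdot\frac{2^{n_3}}{n}\cdot n\Big)=O\Big(\frac{2^n}{n}\Big)$$
chains. For each chain, choose a ranking in which its members are initial segments.

Now fix a rule $\mathcal R$. Lemma 5 gives a weight system supported on $\mathcal T$ whose function $\Phi$ agrees on $k$-sets, up to a constant, with the indicator of $\mathcal R$. Thus $f=1$ on $\mathcal R$ and $f=-1$ on the other $k$-sets.

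All singletons belong to $\mathcal T$, since $\emptyset\in\mathcal S$. Adding $\Lambda$ to the weight of each singleton adds $\Lambda(2|C|-n)$ to $f(C)$. For large $\Lambda$, the resulting system represents $G_{\mathcal R}$. ∎

### 6.2 The lower bound

Put $t=\lceil2\sqrt n\rceil$, and call $T$ *central* if $k-t<|T|\le k$. A chain contains at most $t$ central sets. The next lemma shows that the non-central sets, taken together, can encode only a small part of a rule.

**Lemma 7.** *Let $n$ be large, and let $\mathcal U$ be a family of at most $M_n/40$ central sets. The weight systems whose central support lies in $\mathcal U$ represent at most $2^{M_n/4}$ of the games $G_{\mathcal R}$.*

*Proof.* First,
$$\frac{\binom n{k-t}}{M_n}=\prod_{j=1}^t\Big(1-\frac{2j-1}{k+j}\Big)\le e^{-t^2/n}\le e^{-4}<\frac1{40}.$$
If $|T|\le k-t$, then $x_T$ is a multiple of the sum of the $x_{T'}$ over all $(k-t)$-sets $T'\supseteq T$. If $|T|>k$, then $x_T=0$. So the restriction of $\Phi$ to $k$-sets lies in a linear space of dimension at most $M_n/20$ that depends only on $\mathcal U$.

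Consider the values of $f$ on the $m=M_n/2$ coalitions of size $k$ that contain player 1. They depend linearly on this restriction, so they lie in a fixed subspace of $\mathbb R^m$ of dimension $r\le m/10$. If the system represents $G_{\mathcal R}$, these values are nonzero and their signs determine $\mathcal R$.

An $r$-dimensional subspace of $\mathbb R^m$ meets at most $2\sum_{j<r}\binom{m-1}j$ open orthants [4]. With $H$ the binary entropy function, this is at most
$$\sum_{j\le r}\binom mj\le2^{H(1/10)m}\le2^{m/2}=2^{M_n/4}.\qquad∎$$

### 6.3 Summary result

**Theorem 4.** *Let $n$ be even and sufficiently large.*

*(a) The smallest universal system has $\Theta(2^n/n)$ rankings. In particular, $\operatorname{cdim}(G_{\mathcal R})=O(2^n/n)$ for every tie-breaking rule $\mathcal R$.*

*(b) All but at most a fraction $2^{-M_n/8}$ of the rules satisfy $\operatorname{cdim}(G_{\mathcal R})>\dfrac{2^n}{40\,n\ln n}$.*

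*Proof.* (a) The upper bound is Lemma 6. A system of $d$ rankings has at most $dt$ central initial segments. If it is universal, Lemma 7 forces $dt>M_n/40$, so $d=\Omega(2^n/n)$.

(b) Let $d=\lfloor2^n/(40n\ln n)\rfloor$. A weight system of width at most $d$ has at most $d$ sets of each size in its support. Its central support therefore has at most $dt\le M_n/40$ members, and can be chosen in at most $(eM_n/d)^{dt}$ ways.

For large $n$ we have $\log_2(eM_n/d)\le\ln n$, $t\le3\sqrt n$ and $2^n/\sqrt n\le\sqrt2\,M_n$. Hence
$$dt\log_2(eM_n/d)\le\frac{3\sqrt2}{40}M_n<\frac{M_n}8 .$$
By Lemma 7, at most $2^{M_n/8+M_n/4}$ of the $2^{M_n/2}$ rules have dimension at most $d$. ∎

### 6.4 An explicit game

Theorem 4(b) does not exhibit a hard rule. A familiar voting system gives an explicit, although smaller, exponential bound. In the *three-district game*, the players form three districts of the same odd size. A coalition wins iff it has a majority in at least two districts. This game is constant-sum.

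**Theorem 5.** *For $n=9(2h+1)$ with $h\ge2$, the three-district game satisfies $\operatorname{cdim}\ge2^{n/9}/n^7$.*

The proof is in Appendix B. By Theorem 1, each district alone needs $\lceil n/6\rceil$ dimensions, and the vote among the districts needs two. Composing games can thus increase the dimension exponentially.

## 7 Concluding Remarks

We have determined the largest dimension asymptotically in both models of Cao and Yang. In the worst case, C-WMMG saves nothing over listing the minimal winning coalitions, and TC-WMMG saves asymptotically a factor of two over the Sperner bound. Three questions remain open.

(a) For tie-breaking rules whose rankings may depend on the rule, our bounds differ by a factor of order $\log n$. The loss comes from counting the possible central supports.

(b) We have not determined the largest value of cdim over all constant-sum games. For even $n$, it lies between $\Omega(2^n/(n\log n))$ and $O(2^n/\sqrt n)$.

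(c) The exponent in Theorem 5 has not been optimized, and the true growth rate for the three-district game is unknown.

## Appendix A. Spanning by Ballot Sets

*Proof of Lemma 4.* The functions $x_T$ with $|T|=k$ already span. Call $T'$ *simpler* than $T$ if it is smaller, or has the same size and a larger sum of elements. It suffices to express $x_T$ through simpler sets whenever $T$ is not a ballot set.

Take the least $s$ with $|T\cap\{1,\dots,s\}|>s/2$. By minimality, $s=2i-1$, where $i$ is the size of $J=T\cap\{1,\dots,s\}$. Let $U=J\cup\{s+1,\dots,n\}$.

Since $U$ omits only $i-1$ players, $|C\cap U|$ takes at most $i$ values on $k$-sets $C$. By interpolation,
$$\sum_{J'\subseteq U,\ |J'|=i}x_{J'}(C)=\binom{|C\cap U|}{i}$$
agrees on $k$-sets with a polynomial of degree less than $i$ in $|C\cap U|$. It is therefore a linear combination of functions $x_{J'}$ with $|J'|<i$.

Multiply this relation by $x_{T\setminus J}$. It expresses $x_T$ through the functions $x_{J'\cup(T\setminus J)}$, where either $|J'|<i$, or $J'\ne J$ is an $i$-subset of $U$. In the second case $J'$ has a larger sum than $J$, because $J$ consists of the $i$ smallest elements of $U$. In both cases $J'\cup(T\setminus J)$ is simpler than $T$. ∎

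## Appendix B. The Three-District Game

**Lemma 8.** *If the districts have size $2h+1$ with $h\ge2$, every weight system representing the three-district game has an MWC in its support.*

*Proof.* Let $C$ be a uniformly random MWC. It consists of $h+1$ players from each of two districts. Since $f(C)>0$ always, some $T$ in the support satisfies
$$\Pr[T\subseteq C]>\Pr[T\subseteq C^-]. \tag{4}$$
This $T$ lies in an MWC. We show that it cannot be a proper subset of one.

For $1\le t\le h+1$, put
$$u(t)=\frac{\binom{h+1}t}{\binom{2h+1}t},\qquad v(t)=\frac{\binom ht}{\binom{2h+1}t}=\frac{h+1-t}{h+1}\,u(t).$$
We have $u(1)\le3/5$ and $u(t+1)\le u(t)/2$, so $u(t)\le\frac35\,2^{1-t}$.

(a) Suppose that $T$ lies in one district and has $t$ players. The two sides of (4) are $2u(t)/3$ and $(2v(t)+1)/3$. But $u(1)-v(1)=1/(2h+1)<1/2$, and $u(t)<1/2$ for $t\ge2$. So (4) fails.

(b) Suppose that $T$ has $t_1$ and $t_2$ players in two districts, where $1\le t_1\le t_2$ and $t_1\le h$. The ratio $(h+1-t_1)/(h+1)$ is at least $2/3$ for $t_1=1$, and at least $1/(t_1+1)$ for $t_1\ge2$. In both cases it is at least $u(t_1)$, so $u(t_1)^2\le v(t_1)$. Therefore
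$$\Pr[T\subseteq C]=\tfrac13u(t_1)u(t_2)\le\tfrac13v(t_1)\le\Pr[T\subseteq C^-].$$
The last step counts only the MWCs that avoid the second district. Again (4) fails. ∎

*Proof of Theorem 5.* Take a representing weight system of width $d$. Its support has at most $nd$ sets. Assign each player independently and uniformly to one of three sets $R,X,Y$.

Let $E$ be the event that every district is split into three equal parts. Within a district, the triple of part sizes takes at most $(n/3+1)^2$ values, and the equal split is the most likely. Hence $\Pr[E]\ge(n/3+1)^{-6}$.

Suppose that $E$ occurs. Then $R$ carries a three-district game $G'$ with districts of size $2h+1$. For $A\subseteq R$, each of $X\cup A$ and $Y\cup A$ wins the original game iff $A$ wins $G'$. Define
$$\Phi'(A)=\Phi(X\cup A)+\Phi(Y\cup A)-\Phi(X)-\Phi(Y).$$
This function comes from a weight system on $R$. Its support consists of the nonempty sets $T\cap R$, where $T$ is in the original support and misses $X$ or $Y$. Moreover,
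$$\Phi'(A)-\Phi'(R\setminus A)=f(X\cup A)+f(Y\cup A),$$
so this system represents $G'$. By Lemma 8, some $T$ in the original support misses $X$ or $Y$, and has exactly $h+1$ players of $R$ in each of two districts.

We bound the unconditional probability that a fixed $T$ has this property. Suppose that $T$ has $t$ players in a district. The probability that none of them is in $Y$ and exactly $h+1$ are in $R$ is
$$\binom t{h+1}3^{-t}\le2^{-(h+1)},$$
by the binomial expansion of $(2+1)^t$. The same bound holds with $X$ in place of $Y$. There are two choices of the missed set and three choices of the two districts. So the probability is at most $6\cdot4^{-(h+1)}=3\cdot2^{-n/9}$.

Summing over the support gives $(n/3+1)^{-6}\le3nd\,2^{-n/9}$. Since $3(n/3+1)^6\le n^6$, we conclude that $d\ge2^{n/9}/n^7$. ∎
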